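\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}

\title{A Piecewise Linear Markov Process with cold-start guarantees\\ and a convergence certificate for log-concave targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A piecewise deterministic sampler can race along the contours of its target while barely crossing them, which both slows it down and hides the slowness from trace plots. We control both effects for positive log-concave densities on $\R^d$, with no smoothness or strong convexity, using a known transition rule that changes the particle's speed. For any isotropic such target, the process, started near the mean and confined by a distant wall, converges in total variation after $\tO(d^{5/4})$ expected switches. If the log-density is $G$-Lipschitz, the expected cost including exact simulation is $\tO(d+G\sqrt{\sigma R})$ subgradient evaluations. Here $\sigma^2$ is a given bound on the covariance, and $R$ is a given bound on the root mean square distance to a starting point whose log-density is within $O(d)$ of the maximum. Reversible methods give $\tO(G^2\sigma R)$. The process can also certify its own convergence. When it is tuned to a trial radius and to a computable bound on the range of the log-density, its total variation error is at most three times the probability that its path leaves the trial ball, plus a chosen tolerance. With the reflections of the bouncy particle sampler, this statement is false already for the standard Gaussian.
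\end{abstract}

\noindent\textbf{Keywords:} Continuous-time MCMC, Convergence Diagnostics, Log-concave Sampling, Piecewise Deterministic Markov Process

\section{Introduction} \label{sec:intro}

A statistician needs two things from a Monte Carlo algorithm. It should reach the posterior distribution from an available starting point at an affordable cost, and there should be a way to tell that it has done so. \emph{Piecewise deterministic Markov processes} (PDMPs), such as the bouncy particle sampler \cite{peters,bps} and zig-zag \cite{zigzag}, aim at the first goal by giving the state a velocity.

Terenin and Thorngren \cite{tt} drew attention to a phenomenon that threatens both goals: a PDMP may move quickly in the angular directions and very slowly in the radial one. They constructed a transition that swaps the length of the velocity with its angle to the gradient, and suggested that changes of speed are needed for efficiency in high dimension. They also warned that the usual reading of a trace plot is unsafe for such processes.

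In this work, we give guarantees of both kinds for a piecewise linear process whose transitions change the speed. The target is $\pi\propto e^{-U}$, with $U:\R^d\to\R$ convex. The notation $\tO$ hides powers of logarithms of the parameters, including the inverse accuracy.

\begin{enumerate}
\item[(1)] \emph{Cold starts.} Suppose $U$ is $G$-Lipschitz, $U(0)\le\min U+O(d)$, $\operatorname{Cov}(\pi)\preceq\sigma^2I$ and $\E_\pi|x|^2\le R^2$, with these bounds known. Then $\tO(d+G\sqrt{\sigma R})$ expected subgradient evaluations produce a sample. The best earlier bound we know is $\tO(G^2\sigma R)$. For an isotropic convex body, accessed through boundary points and normals, this lowers the cost from $\tO(d^{5/2})$ to $\tO(d^{5/4})$. For isotropic targets that need not be Lipschitz, the same $\tO(d^{5/4})$ bounds the expected number of switches.

\item[(2)] \emph{Certificates.} Suppose nothing is known about the size of $\pi$. Choose a trial ball, and tune the process to its radius and to a computable bound on the range of $U$. If the path is likely to stay in the ball, then the output is close to $\pi$ in total variation. For a target with condition number $\kappa$, started at its mode, the test can be passed with $\tO(d\sqrt\kappa)$ expected switches per run.
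\end{enumerate}

Section \ref{sec:pdmps} reviews earlier work. The convergence theorem behind both results is proved in Section \ref{sec:plmps}, and (1) and (2) are derived in Sections \ref{sec:cost} and \ref{sec:diag}. Sections \ref{sec:gauss}--\ref{sec:logit} treat examples, and Section \ref{sec:disc} discusses what remains open.

\section{Piecewise Deterministic Markov Processes} \label{sec:pdmps}

A PDMP \cite{davis} is specified by a flow, a switching rate, and a transition distribution. The bouncy particle sampler moves along straight lines and, at rate $(v\cdot\nabla U)_+$, reflects its velocity $v$ in the contour of $U$. Forward event-chain samplers \cite{fec} redraw the normal component of $v$ instead. Monmarch\'e, Rousset and Zitt \cite{mrz} interpolate between reflections and Hamiltonian dynamics, and we use a member of their family.

On the standard Gaussian, scaling limits show that the bouncy particle and forward event-chain samplers need order $d$ switches to move the log-density \cite{bkr,shiba}. For log-concave targets with Poincar\'e constant $C_P$, Lu and Wang \cite{luwang} bound the $L^2$ relaxation time of the bouncy particle sampler by $O(\sqrt{dC_P})$. A cold start multiplies such a bound by $\tO(d)$. Lu and Luo \cite{luluo1,luluo2} study the query complexity and entropy decay of that sampler. For smooth, strongly log-concave targets there are algorithms much faster than ours \cite{proxbps,openai}.

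Without smoothness, the proximal sampler needs about $G^2$ times the log-Sobolev constant \cite{ccsw,ccdr}. After truncation to a ball, that constant is $\tO(\sigma R)$ \cite{kv}, which gives the bound quoted above. With membership queries alone, Kook and Vempala \cite{kv} sample a near-isotropic body from a cold start at cost $\tO(d^{2.75})$.

Entropy is better suited to cold starts than $L^2$. Accelerated entropy decay is known for underdamped Langevin dynamics \cite{lu} and randomized Hamiltonian Monte Carlo \cite{mw,mitra,bourabee}. From these works we take the ideas of differentiating the squared Wasserstein distance twice and of using triangular integration times. For the bouncy particle sampler, exponential entropy decay from arbitrary initial laws is false \cite{mw}.

As for diagnostics, comparing chains \cite{gr} can reveal a failure but cannot exclude one, and the general problem is computationally hard \cite{bbm}. Lagged couplings \cite{bjv} bound the error by an expectation that depends on the whole tail of a meeting time. Our bound involves only the probability of one observable event.

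Throughout, $\pi=e^{-U}\dd x$ is a probability measure, $U:\R^d\to\R$ is convex, and $\nabla U$ is a Borel choice of subgradient. We write $\psi$ for the standard Gaussian law, $\Pi=\pi\otimes\psi$, $B_r=\{|x|\le r\}$, $h$ for differential entropy, and $W_p$ for Wasserstein distance. The letter $C$ denotes absolute constants, and $0<\eps\le1/8$. Since $U$ grows at least linearly, integration along coordinate lines shows that $\int|\nabla U|e^{-U/2}\dd x<\infty$. Hence $|\nabla U|$ times any polynomial is $\pi$-integrable. If $x_*$ minimizes $U$, integration by parts gives
\begin{equation} \label{eq:mean}
\E_\pi U-\min U\le\E_\pi[(x-x_*)\cdot\nabla U]=d.
\end{equation}
We use the entropy inequality $\E_\rho f\le\KL(\rho\,\|\,\mu)+\log\E_\mu e^f$, and the following facts about log-concave measures.
\begin{enumerate}
\item[(F1)] $\log\E_\pi e^{\beta(U-\E_\pi U)}\le d\beta^2$ for $|\beta|\le1/2$ \cite{fmw}.
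\item[(F2)] If $\operatorname{Cov}(\pi)\preceq\sigma^2I$ and $f$ is $1$-Lipschitz, then $\E_\pi\exp\{|f-\E_\pi f|/(C\sigma\sqrt{\log2d})\}\le2$. This is Klartag's bound $C_P\le C\sigma^2\log 2d$ \cite{klartag} combined with \cite{gm}.
\item[(F3)] $\pi(sA+(1-s)B)\ge\pi(A)^s\pi(B)^{1-s}$ for $0<s<1$. If $\E_\pi|x|^2\le R^2$, then $\pi(|x|>CR\log(1/\eps))\le\eps$ \cite{borell}.
\end{enumerate}

\section{Piecewise Linear Markov Processes} \label{sec:plmps}

We use the term \emph{piecewise linear} more broadly than \cite{tt}, allowing random transitions and rates above the minimal one.

\begin{definition} \label{def:process}
Fix $\lambda,T>0$. For $x,v\in\R^d$ and $z\in\R$, let
\[
\Lambda(x)=\max\{\lambda,2|\nabla U(x)|\},\qquad g=\nabla U/\Lambda,\qquad c=\sqrt{1-|g|^2},\qquad a=g\cdot v+cz.
\]
Let $\E_z$ denote the average over a standard Gaussian $z$, with density $\varphi$. Define $(X_t,V_t)$ as follows.
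\begin{enumerate}
\item Deterministic Dynamics: $\dot x=v$ and $\dot v=0$.
\item Switching Rate: $q(x,v)=\Lambda\,\E_z a_+$.
\item Transition: draw $z$ with density proportional to $a_+\varphi(z)$, and replace $v$ by $v'=v-2ag$.
\end{enumerate}
A \emph{round} draws a fresh velocity from $\psi$, runs the process for an independent time with density $\min\{t,2T-t\}/T^2$ on $[0,2T]$, and returns the position.
\end{definition}

This is the transition of \cite{mrz}, with their parameter set to $|g|/c$. Writing $z'=z-2ac$, the map $(v,z)\mapsto(v',z')$ is a reflection of $\R^{d+1}$ that reverses the sign of $a$. The speed changes because $z'$ is discarded.

Every switch pushes the velocity in the direction $-\nabla U$. Given $X_t=x$, the mean acceleration is $-\omega_t(x)\nabla U(x)$, where
\[
\omega_t(x)=\E[\,2\,\E_za_+^2\mid X_t=x\,]\ge0 .
\]
We call $\omega_t$ the \emph{pressure}. Under $\Pi$ it equals $1$, which gives the acceleration of Hamiltonian dynamics. How far from $1$ can it be out of equilibrium? We measure this with
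\[
\zeta(\omega)=\min\{|\omega-1|,|\omega-1|^2\}.
\]

\begin{lemma} \label{lem:pressure}
Started from $\Pi$, the process is nonexplosive and stationary. Started from $\rho\otimes\psi$ with $\mathrm{d}\rho/\mathrm{d}\pi$ bounded, it satisfies
\[
\int_0^\infty\E[\Lambda(X_t)\,\zeta(\omega_t(X_t))]\dd t\le4\KL(\rho\,\|\,\pi).
\]
\end{lemma}

\begin{proof}
Let $\theta(s,x)$ be bounded and measurable, and put
\[
\hat q_\theta=\Lambda\,\E_z[a_-e^{-\theta z-\theta^2/2}]=\Lambda\,\E_z(a-c\theta)_- .
\]
Note that $q-\hat q_0=v\cdot\nabla U$. Give a path the weight $e^{J_t}$, where
\[
J_t=\sum_{\text{switches up to }t}\big(-\theta z'-\theta^2/2\big)-\int_0^t(\hat q_\theta-\hat q_0)\dd s .
\]
Start from $\Pi$. Let $F^n_t$ be the density, relative to $\Pi$, of the weighted law of $(X_t,V_t)$ restricted to paths with at most $n$ switches. We show by induction that $F^n\le1$, beginning with $F^{-1}=0$.

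The reflection preserves the Gaussian law of $(v,z)$ and reverses $a$. So if $F^{n-1}\le1$, weighted switches create density at rate at most $\hat q_\theta$. Along a straight line, density relative to $\Pi$ decays at rate $q+(\hat q_\theta-\hat q_0)-v\cdot\nabla U=\hat q_\theta$. Decomposing by the last switch and integrating along the line that ends at $(x,v)$, we get
\[
F^n_t(x,v)\le e^{-\int_0^t\hat q_\theta}+\int_0^t\hat q_\theta(s)\,e^{-\int_s^t\hat q_\theta}\dd s=1 .
\]
Take $\theta=0$. The law before explosion is then at most $\Pi$, so the expected number of switches by time $t$ is at most $t\,\E_\Pi q<\infty$. There is therefore no explosion, and the law equals $\Pi$.

For general $\theta$ we have shown that $\E_\Pi e^{J_t}\le1$. The entropy inequality on path space gives $\E J_t\le\KL(\rho\,\|\,\pi)$ for the process started from $\rho\otimes\psi$. We now bound $\E J_t$ from below. Since $-z'=2ca-z$ and $\E_z[a_+z]=c\,\P_z(a>0)$, the sum in $J_t$ grows at mean rate
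\[
\Lambda\Big[c\theta\big(2\E_za_+^2-\P_z(a>0)\big)-\tfrac12\theta^2\E_za_+\Big].
\]
Given $(x,v)$, the density of $a$ is at most $1/(2c)$. Taylor's formula therefore gives
\[
\hat q_\theta-\hat q_0\le\Lambda\big[c\theta\,\P_z(a<0)+\theta^2/4\big].
\]
Subtract, condition on the position, and use $2\E[\E_za_+\mid X_s]\le\sqrt{2\omega_s}$. This yields
\[
\int_0^t\E\,\Lambda\Big[c\theta(\omega_s-1)-\tfrac14\theta^2\big(1+\sqrt{2\omega_s}\big)\Big]\dd s\le\KL(\rho\,\|\,\pi).
\]
Use the pointwise maximizing $\theta$ where its absolute value is at most $n$, use $0$ elsewhere, and let $n,t\to\infty$. The bracket increases to $c^2(\omega_s-1)^2/(1+\sqrt{2\omega_s})$. Since $c^2\ge3/4$, this is at least $\zeta(\omega_s)/4$, as one checks separately for $\omega_s\le2$ and $\omega_s\ge2$.
\end{proof}

By stationarity, a bound $\rho\le M\pi$ is inherited at all later times, and by the law of the whole path. It follows that $t\mapsto\E f(X_t,V_t)$ is bounded and continuous for every $f\in L^1(\Pi)$. This is clear for bounded continuous $f$, and extends by approximation.

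To differentiate the Wasserstein distance without assuming regularity, we use a known lower bound for entropic optimal transport; see \cite{chizat}. We include a proof.

\begin{lemma} \label{lem:eot}
Let $\xi,\eta$ be random vectors in $\R^d$ with finite second moments and finite entropies, and with mutual information $I(\xi;\eta)$. For every $\delta>0$,
\[
W_2^2(\Law\xi,\Law\eta)\le\E|\xi-\eta|^2+\delta^2\big[2I(\xi;\eta)-h(\xi)-h(\eta)+d\log(2\pi\delta^2)\big].
\]
\end{lemma}

\begin{proof}
Let $Y_s=(1-s)\xi+s\eta+\delta\sqrt{s(1-s)}\,Z$, with $Z\sim\psi$ independent. Then
\[
\dot Y_s=\frac12\Big(\frac{\eta-Y_s}{1-s}+\frac{Y_s-\xi}{s}\Big).
\]
By the Benamou--Brenier inequality \cite{bb} and Jensen's inequality,
\[
W_2^2\le\int_0^1\E\big|\E[\dot Y_s\mid Y_s]\big|^2\dd s
\le\frac12\int_0^1\Big(\E\Big|\E\Big[\frac{\eta-Y_s}{1-s}\,\Big|\,Y_s,\xi\Big]\Big|^2+\E\Big|\E\Big[\frac{Y_s-\xi}{s}\,\Big|\,Y_s,\eta\Big]\Big|^2\Big)\dd s .
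\]
Given $\xi$, the first conditional expectation on the right is the drift of a Brownian motion of variance $\delta^2$, started at $\xi$ and reweighted to have terminal law $\Law(\eta\mid\xi)$. By F\"ollmer's formula \cite{lehec}, its integrated mean square is
\[
2\delta^2\,\E\KL\big(\Law(\eta\mid\xi)\,\|\,N(\xi,\delta^2I)\big)=\E|\xi-\eta|^2+\delta^2\big[2I(\xi;\eta)-2h(\eta)+d\log(2\pi\delta^2)\big].
\]
The second term is the same with $\xi$ and $\eta$ exchanged.
\end{proof}

The next lemma is where the sign of the pressure matters. It shows that the departure from Hamiltonian dynamics is multiplied only by a difference of log-densities. The size of the gradient does not appear.

\begin{lemma} \label{lem:second}
Start from $\rho\otimes\psi$ with $\rho\le M\pi$. Let $\rho_t=\Law X_t$ and $A_t=\KL(\rho_t\,\|\,\pi)$. Let $\nu\le2\pi$ be a compactly supported law, let $w(t)=W_2^2(\rho_t,\nu)$, and let $\Phi_t$ be the optimal map from $\rho_t$ to $\nu$. Put $\Delta_t=U(X_t)-U(\Phi_t(X_t))$. Then for $t>0$,
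\[
\limsup_{\delta\downarrow0}\frac{w(t+\delta)-2w(t)+w(t-\delta)}{\delta^2}\le4A_0-6A_t+2\KL(\nu\,\|\,\pi)+2\E[(1-\omega_t(X_t))\Delta_t].
\]
The quotient is bounded above, uniformly in small $\delta$ and $t\ge\delta$.
\end{lemma}

\begin{proof}
Fix $t$. By Brenier's theorem we may take $\Phi=\Phi_t$ to be a subgradient of a Lipschitz convex function on $\R^d$. It is thus bounded, and continuous almost everywhere. Let $\eta=\Phi(X_t)$.

Let $\mathcal N_\pm$ be the event that there is no switch between times $t$ and $t\pm\delta$. Its complement has probability at most $M\delta\,\E_\Pi q$. Conditionally on $\mathcal N_\pm$, we have $\xi:=X_{t\pm\delta}=X_t\pm\delta V_t$, and hence
\[
I(\xi;\eta)\le I(\xi;X_t)=h(\xi)-h(V_t\mid X_t)-d\log\delta .
\]
Apply Lemma \ref{lem:eot} on $\mathcal N_\pm$, and keep the given coupling on its complement. This gives
\[
w(t\pm\delta)\le\E|X_{t\pm\delta}-\eta|^2+\delta^2\,\P(\mathcal N_\pm)\big[h(\xi)-h(\eta)-2h(V_t\mid X_t)+d\log2\pi\big],
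\]
with all entropies conditional on $\mathcal N_\pm$. The conditional laws of $\xi$, $\eta$ and $(X_t,V_t)$ have uniformly bounded densities relative to $\pi$, $\pi$ and $\Pi$. They converge in total variation to $\rho_t$, $\nu$ and $\Law(X_t,V_t)$; for $\xi$ this uses continuity of translations in $L^1$. So the bracket is uniformly bounded, and converges to
\begin{equation} \label{eq:bracket}
h(\rho_t)-h(\nu)-2h(V_t\mid X_t)+d\log2\pi .
\end{equation}

Next, along each path, the second difference quotient of $s\mapsto|X_s-\eta|^2$ at $t$ equals
\[
\frac{2}{\delta^2}\int_{t-\delta}^{t+\delta}(\delta-|s-t|)\big[|V_s|^2\dd s+(X_s-\eta)\cdot\mathrm{d}V_s\big].
\]
Its expectation is uniformly bounded, because $\Phi$ is bounded by the radius of the support of $\nu$.

We claim that replacing $\eta$ by $\Phi(X_s)$ changes the expectation by $o(1)$. For $s>t$, compensate the switches: the mean rate of $|\mathrm{d}V_s|$ is uniformly integrable, while $\Phi(X_s)-\Phi(X_t)\to0$ boundedly and almost surely. For $s<t$, apply the Markov property at the switch. The error per unit time is at most
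\[
M\,\E_\Pi\E_z\Big[\Lambda a_+|v'-v|\;\E_{(x,v')}|\Phi(X_{t-s})-\Phi(x)|\Big],
\]
which tends to $0$ with $t-s$ by dominated convergence. This proves the claim. By compensation and continuity in time, the expectation now converges to
\begin{equation} \label{eq:path}
2\E|V_t|^2-2\E[\omega_t\,(X_t-\eta)\cdot\nabla U(X_t)]\le2\E|V_t|^2-2\E[\omega_t\Delta_t].
\end{equation}
The inequality holds because $U$ is convex and $\omega_t\ge0$.

The upper limit in the lemma is at most \eqref{eq:path} plus twice \eqref{eq:bracket}. By the chain rule and data processing,
\[
\tfrac12\E|V_t|^2+\tfrac d2\log2\pi-h(V_t\mid X_t)=\KL(\Law(X_t,V_t)\,\|\,\Pi)-A_t\le A_0-A_t .
\]
Also, $\E\Delta_t-h(\rho_t)+h(\nu)=A_t-\KL(\nu\,\|\,\pi)$. Substituting these gives the result.
\end{proof}

We can now state the convergence theorem. Its two conditions correspond to the angular and radial motions of \cite{tt}. A round must last long enough to travel around the target, and it must contain enough switches to move the log-density.

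\begin{theorem} \label{thm:mix}
There is an absolute constant $C_0\ge1$ with the following property. Let $K\ge d$, let the initial law satisfy $\rho_{\rm in}\le\eps e^K\pi$, and suppose that
\begin{equation} \label{eq:transport}
W_2^2(\rho,\pi)\le\tau^2\big(1+\KL(\rho\,\|\,\pi)\big)\qquad\text{for every law }\rho\le e^K\pi .
\end{equation}
If $T\ge C_0\tau$ and $\lambda T\ge C_0K$, then the position after
\[
k=\lceil4\log(16K)\rceil\,\lceil\log_2(1/\eps)\rceil
\]
rounds is within $\eps$ of $\pi$ in total variation.
\end{theorem}

\begin{proof}
We first control the log-density. Let $Y=U-\E_\pi U$ and $f=\min\{Y^2/d,|Y|\}$. By (F1), $\pi(f>s)\le2e^{-s/4}$, and so $\E_\pi e^{f/8}\le3$. For $\rho\le e^K\pi$, the entropy inequality gives
\begin{equation} \label{eq:var}
\E_\rho Y^2\le16K\,\E_\rho f+e^K\E_\pi[Y^2;|Y|>16K]\le CK\big(1+\KL(\rho\,\|\,\pi)\big).
\end{equation}
Let $\nu$ be $\pi$ conditioned on the compact set $\{Y\le12d\}$. By (F1), $\nu\le2\pi$ and $\KL(\nu\,\|\,\pi)\le1/200$.

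Now consider one round started from $\rho\le e^K\pi$. Use the notation of Lemma \ref{lem:second}, and let $S=1+A_0$. By \eqref{eq:mean}, $\Delta_t\ge-13d$. By \eqref{eq:var}, $\E\Delta_t^2\le CKS$. For any $K'\ge13d$,
\[
(1-\omega_t)\Delta_t\le K'\zeta(\omega_t)+\frac{\Delta_t^2}{4K'} .
\]
For $\omega_t\le2$ this is Young's inequality, and for $\omega_t>2$ it follows from $\Delta_t\ge-K'$. Take $K'$ to be a large absolute multiple of $K$. Lemma \ref{lem:second} and Fatou's lemma then show that the continuous function $w$ satisfies
\[
w''(t)\le4A_0-6A_t+S/50+2K'\,\E\zeta(\omega_t)
\]
in the sense of distributions.

Integrate against $\min\{t,2T-t\}/T^2$. The left side gives $[w(0)-2w(T)+w(2T)]/T^2\ge-2w(T)/T^2$. Applying \eqref{eq:transport} to $\rho_T$ and $\nu$ gives $w(T)\le6\tau^2S$. By Lemma \ref{lem:pressure}, the triangular average $\bar A$ of $A_t$ therefore satisfies
\[
6\bar A\le4A_0+\frac{S}{50}+\frac{8K'}{\lambda T}A_0+\frac{12\tau^2}{T^2}S\le4A_0+\frac S{25},
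\]
provided $C_0$ is large. By convexity of relative entropy, the output of the round has relative entropy at most $\bar A\le\frac34A_0+\frac1{64}$. It again has density at most $e^K$.

After $j=\lceil4\log(16K)\rceil$ rounds, any law $\rho\le e^K\pi$ thus has relative entropy at most $(3/4)^jK+1/16\le1/8$. By Pinsker's inequality it is within $1/4$ of $\pi$.

Finally, let $\rho\le\eps e^K\pi$ have $\TV(\rho,\pi)=u>\eps$. The two laws $(\rho-\pi)_\pm/u$ are at most $e^K\pi$, so $j$ rounds bring them within $1/2$ of each other. Hence $j$ rounds halve the distance from $\rho$ to $\pi$. Rounds never increase this distance and preserve the bound $\rho\le\eps e^K\pi$, so the result follows.
\end{proof}

\section{Computational Cost} \label{sec:cost}

Theorem \ref{thm:mix} is stated in process time. We now count switches and subgradient evaluations, which must be done out of equilibrium. The simulation scheme below is a form of windowed thinning \cite{sutton,luluo1}.

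\begin{lemma} \label{lem:cost}
Let $N$ be the number of switches in a round started from $\rho\le e^K\pi$. Then
\begin{equation} \label{eq:count}
\E N\le2\lambda T+4K+2\int_0^{2T}\E|\nabla U(X_t)|\dd t .
\end{equation}
Under the hypotheses of Theorem \ref{thm:mix}, each round also satisfies the following.
\begin{enumerate}
\item[(a)] If $\rho_{\rm in}$ is supported in $B_r$ and $U\le\min U+K$ there, then $\E N\le C(\lambda T+KT/r)$.
\item[(b)] If $U$ is $\lambda/2$-Lipschitz, the round can be simulated exactly with at most $C\lambda T\log(2K)$ expected subgradient evaluations.
\end{enumerate}
\end{lemma}

\begin{proof}
We may let the round last the full time $2T$. Given the position, the mean switching rate is at most $\Lambda\sqrt{\omega_t/2}\le\Lambda(1+\zeta(\omega_t))$. Lemma \ref{lem:pressure} gives \eqref{eq:count}.

For (a), the subgradient inequality between $x$ and $r\nabla U(x)/|\nabla U(x)|$ gives $r|\nabla U(x)|\le x\cdot\nabla U(x)+K$. Since $\E[X_0\cdot V_0]=0$, we also have the virial identity
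\[
\int_0^{2T}\E[\omega_t\,X_t\cdot\nabla U]\dd t=\int_0^{2T}\E|V_t|^2\dd t-\E[X_{2T}\cdot V_{2T}].
\]
The entropy inequality gives $\E|V_t|^2\le CK$. Applying \eqref{eq:transport} to $\rho_{\rm in}$ and $\rho_{2T}$ gives $(\E|X_{2T}|^2)^{1/2}\le r+CT\sqrt K$. Since $\omega\le2+\zeta(\omega)$, Lemma \ref{lem:pressure} gives $\int_0^{2T}\E\omega_t\dd t\le8T$. Altogether,
\[
\int_0^{2T}\E[\omega_t|\nabla U|]\dd t\le C\big(KT/r+\sqrt K\big).
\]
Distinguishing $\omega\ge1/2$ from $\omega<1/2$ shows that $|\nabla U|\le2\omega|\nabla U|+2\Lambda\zeta(\omega)$. Part (a) follows from \eqref{eq:count} and Lemma \ref{lem:pressure}.

For (b), we have $\Lambda\equiv\lambda$ and $\E N\le C\lambda T$. On a straight segment, the slope $b(s)=v\cdot\nabla U(x+sv)$ is nondecreasing. Begin the segment with $\delta=1/\lambda$. Before each window $[s,s+\delta]$, halve $\delta$ until $\delta\,b(s+\delta)\le1$. On the window, the intensity $\lambda a_+\varphi(z)$ is then at most $(1+|z|)\varphi(z)/\delta$, so thinning needs fewer than two proposals on average. Since $b\le\lambda|v|/2$, there are at most $\log_2(2+|v|)$ halvings on the segment.

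We count the windows. At most $2\lambda T$ windows of length $1/\lambda$ are completed, and one window per segment is interrupted. After a halving at time $s$ to the length $\delta$, we have $b(s+2\delta)>1/(2\delta)$. Since $q\ge b$, every completed window of that length, except the first two, adds at least $1/2$ to $\int q\dd t$. This integral has mean $\E N$. The expected cost is therefore at most
\[
C\lambda T+C\,\E\sum_{\text{segments}}\log_2(2+|v|).
\]
The first segment and those with $|v|^2\le CK$ contribute at most $C\lambda T\log(2K)$. By comparison with the stationary process, the rest contribute at most $Ce^K\lambda T\,\E_\Pi\E_z[a_-|v|;|v|^2>CK]\le C\lambda T$.
\end{proof}

To verify \eqref{eq:transport}, we place a wall at a radius $\ell\ge r$. Given a number $D\ge\sup_{B_r}U-\inf_{B_\ell}U$, set
\begin{equation} \label{eq:wall}
K=D+d\log\frac{e\ell}{r}+\log\frac2\eps,\qquad U_\ell(x)=U(x)+9K\Big(\frac{|x|}\ell-1\Big)_+,\qquad\pi_\ell\propto e^{-U_\ell}.
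\end{equation}
From now on, $\rho_{\rm in}$ is the uniform law on $B_r$. Since $\pi_\ell\ge\pi$ on $B_\ell$, we have $\TV(\pi,\pi_\ell)\le\pi(|x|>\ell)$.

\begin{lemma} \label{lem:wall}
We have $\rho_{\rm in}\le\eps e^K\pi_\ell$, and $U_\ell\le\min U_\ell+K$ on $B_r$. For every law $\rho\le e^K\pi_\ell$,
\[
W_2^2(\rho,\pi_\ell)\le\min\big\{20\ell^2,\;4\ell\,W_1(\rho,\pi_\ell)+8r^2\big\}.
\]
\end{lemma}

\begin{proof}
Let $u=\sup_{B_r}U$ and $s(x)=(|x|/\ell-1)_+$. Convexity along rays gives $U\ge u-D-Ds$, and so $U_\ell\ge u-D+8Ks$. This proves the second assertion. Next,
\begin{equation} \label{eq:layer}
\int e^{-2ds(x)}\dd x=\vol(B_\ell)\int_0^\infty\Big(1+\frac y{2d}\Big)^de^{-y}\dd y\le2\vol(B_\ell).
\end{equation}
Hence $\int e^{6Ks-U_\ell}\dd x\le\eps e^Ke^{-u}\vol(B_r)$. Since $e^{-U_\ell}\ge e^{-u}$ on $B_r$, this gives both $\rho_{\rm in}\le\eps e^K\pi_\ell$ and $\E_{\pi_\ell}e^{6Ks}\le e^K$. For $\rho\le e^K\pi_\ell$, we obtain
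\[
\E_\rho[|x|^2;|x|>2\ell]\le4\ell^2e^{-4K}\le r^2 .
\]
Thus $\rho$ and $\pi_\ell$ both have second moment at most $5\ell^2$, which gives the first bound. For the second, use a $W_1$-optimal coupling. If both points lie in $B_{2\ell}$, then $|x-y|^2\le4\ell|x-y|$. Otherwise, use $|x-y|^2\le4\max\{|x|,|y|\}^2$.
\end{proof}

\begin{theorem} \label{thm:cold}
Suppose we are given $0<r\le\sigma\le R$ and $D$ such that
\[
U\le\min U+D\ \text{ on }B_r,\qquad\operatorname{Cov}(\pi)\preceq\sigma^2I,\qquad\E_\pi|x|^2\le R^2 .
\]
For suitable $\ell,T,\lambda$, the sampler for $U_\ell$, started uniformly on $B_r$, returns a point within $2\eps$ of $\pi$ in total variation at the following expected costs.
\begin{enumerate}
\item[(a)] In general, $\tO\big((d+D)\sqrt{\sigma R}/r\big)$ switches. For isotropic $\pi$, this can be taken to be $\tO(d^{5/4})$.
\item[(b)] If $U$ is $G$-Lipschitz with $G$ given, $\tO\big(d+D+G\sqrt{\sigma R}\big)$ subgradient evaluations.
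\end{enumerate}
\end{theorem}

\begin{proof}
Take $\ell=CR\log(1/\eps)$, so that $\pi(|x|>\ell)\le\eps$ by (F3). Then $\pi_\ell\le2\pi$, and so $\operatorname{Cov}(\pi_\ell)\preceq2\sigma^2I$. By Kantorovich duality, the entropy inequality and (F2),
\[
W_1(\rho,\pi_\ell)\le C\sigma\sqrt{\log2d}\,\big(1+\KL(\rho\,\|\,\pi_\ell)\big).
\]
By Lemma \ref{lem:wall}, $\pi_\ell$ satisfies \eqref{eq:transport} with $\tau^2=C\sigma\ell\sqrt{\log2d}$. Apply Theorem \ref{thm:mix} and Lemma \ref{lem:cost} to $\pi_\ell$, with $T=C_0\tau$. For (a) take $\lambda=C_0K/T$, and for (b) take $\lambda=C_0K/T+2G+18K/\ell$.

If $\pi$ is isotropic, then $U\le U(0)+d$ on $B_{1/9}$ \cite[Theorem 5.14]{lv}. Jensen's inequality and \eqref{eq:mean} give $U(0)\le\min U+d$. So we may take $r=1/9$, $D=2d$, $\sigma=1$ and $R=\sqrt d$.
\end{proof}

In the Lipschitz case, one may always take $r=\min\{\sigma,1/G\}$ and any $D\ge U(0)-\min U+1$. This gives the statement in the introduction.

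\section{Diagnosing Convergence} \label{sec:diag}

Theorem \ref{thm:cold} needs the size of $\pi$, which is often among the things one is sampling to find out. Can the output supply this information? We treat $\ell$ as a guess, and assume nothing about whether the guess is right.

\begin{theorem} \label{thm:cert}
Let $U:\R^d\to\R$ be any convex function with $e^{-U}$ integrable. Choose $0<r\le\ell/3$ and $D\ge\sup_{B_r}U-\inf_{B_\ell}U$. Define $K$ by \eqref{eq:wall} and $k$ as in Theorem \ref{thm:mix}. Run $k$ rounds from the uniform law on $B_r$, with $T=5C_0\ell$ and $\lambda\ge C_0K/T$.
\begin{enumerate}
\item[(a)] The output $X$ of the sampler for $U$ satisfies
\[
\TV(\Law X,\pi)\le3\,\P(\text{the path leaves }B_{\ell/3})+3\eps .
\]
\item[(b)] The output $X'$ of the sampler for $U_\ell$ satisfies
\[
\TV(\Law X',\pi)\le3\,\P(|X'|>\ell/3)+3\eps,\qquad\P(|X'|>\ell/3)\le\pi(|x|>\ell/3)+\eps .
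\]
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma \ref{lem:wall}, Theorem \ref{thm:mix} applies to $\pi_\ell$ with $\tau=5\ell$. So $\TV(\Law X',\pi_\ell)\le\eps$. Since $\pi_\ell\ge\pi$ on $B_\ell$, the second inequality in (b) follows.

The two samplers can be coupled to agree until they leave $B_{\ell/3}$. Let $p$ be $\eps$ plus the probability on the right of (a), or of the first inequality in (b). In either case, the output is within $p$ of $\pi_\ell$, and $\pi_\ell(|x|>\ell/3)\le p$. We may assume $p<1/3$.

It remains to exclude mass beyond the wall, for which we adapt the argument of Borell \cite{borell}. Let $S_0=B_{\ell/3}$ and $S_j=\{2j-1<3|x|/\ell\le2j+1\}$ for $j\ge1$. The measures $\pi$ and $\pi_\ell$ are proportional on $S_0\cup S_1=B_\ell$, so
\[
\beta:=\frac{\pi(S_1)}{\pi(S_0)}\le\frac p{1-p}\le\frac{3p}2<1 .
\]
The triangle inequality gives $\frac1jS_j+(1-\frac1j)S_0\subset S_1$. By (F3), $\pi(S_j)\le\beta^j\pi(S_0)$. Summing over $j$ gives $\pi(S_0)\ge1-\beta$. Hence $\TV(\pi,\pi_\ell)\le\beta$, and the output is within $p+\beta\le3p$ of $\pi$.
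\end{proof}

All the inputs can be computed. By convexity, one may take
\[
D=\max_{i,\pm}U(\pm r\sqrt d\,e_i)-U(0)+\ell\,|\nabla U(0)|,
\]
which does not involve the normalizing constant. If $n$ independent pilot runs all stay in $B_{\ell/3}$, report that a fresh run is within $3\log(1/\alpha)/n+3\eps$ of $\pi$. For every convex $U$ with $e^{-U}$ integrable, the probability of making a false report is at most $\alpha$. The version in (b), which looks only at endpoints, is likely to pass as soon as $B_{\ell/3}$ holds nearly all of the target's mass.

\section{Example: Gaussian and Well-Conditioned Targets} \label{sec:gauss}

We return to the test case of \cite{tt}. It shows that the certificate is inexpensive, and that its validity depends on the transition rule.

\begin{proposition} \label{prop:gauss}
Let $mI\preceq\nabla^2U\preceq LI$ and $\nabla U(0)=0$. Take $r=L^{-1/2}$, $D=1$ and $\lambda=C_0K/T$ in Theorem \ref{thm:cert}.
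\begin{enumerate}
\item[(a)] For some $\ell=\tO(\sqrt{d/m})$, the path stays in $B_{\ell/3}$ with probability at least $1-\eps$, and the expected number of switches is $\tO(d\sqrt{L/m})$.
\item[(b)] Let $\pi$ be the standard Gaussian and $m=L=1$. Fix $\eps$, and run the same rounds with the bouncy particle sampler. As $d\to\infty$, the path stays in $B_{\ell/3}$ with probability tending to $1$, while the total variation error tends to $1$.
\end{enumerate}
\end{proposition}

\begin{proof}
For (a), comparison with a Gaussian along each ray gives $\pi(|x|>s)\le2^{d/2}e^{-ms^2/4}$. Since $K$ grows only logarithmically in $\ell$, we can choose $\ell\ge3r$ with $m\ell^2$ a large absolute multiple of $K$ and $K=\tO(d)$.

The exit probability is the same for $U$ and $U_\ell$. A round that leaves $B_{\ell/3}$ either starts outside $B_{\ell/6}$, or travels a radial distance at least $\ell/6$ outside $B_{\ell/6}$. In stationarity, Markov's inequality bounds the probability of this by $(1+12T/\ell)\,\pi_\ell(|x|>\ell/6)$. The exit probability from $\rho_{\rm in}$ is thus at most $Cke^K\pi(|x|>\ell/6)\le\eps$.

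Moreover, $\pi_\ell\le2\pi$, so $\rho_{\rm in}\le e^K\pi$. By (F1), \eqref{eq:mean} and the entropy inequality,
\[
\E|\nabla U(X_t)|^2\le2L\,\E[U(X_t)-\min U]\le CLK .
\]
By \eqref{eq:count}, a round has at most $CK\sqrt{L/m}$ expected switches.

For (b), reflection in a centered sphere preserves the distance from the origin to the line of motion. On segment $j$, the particle climbs by an independent standard exponential amount $E_j$ in $U$ before it bounces. Within a round, $U$ therefore never exceeds its initial value by more than $\max_jE_j$. If there are $n$ segments in all, then
\[
\sup_t|X_t|^2\le1+2k\max_{j\le n}E_j .
\]
By Jensen's inequality and Wald's identity, $\E\max_{j\le n}E_j\le2\log\E\sum_{j\le n}e^{E_j/2}=2\log(2\E n)$. The speed is constant in each round, and the rate is at most $|V_t|(1+\int_0^t|V_s|\dd s)$. So $\E n$ is polynomial in $d$. Since $k=O(\log d)$, we get $\E\sup_t|X_t|^2=O(\log^2d)$. In contrast, $\ell^2\ge d$, and $|x|^2$ concentrates at $d$ under $\pi$.
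\end{proof}

Reflection is the only nontrivial way to change the velocity along the gradient while keeping its length. Among such transitions, then, a change of speed is necessary for Theorem \ref{thm:cert} to hold.

\section{Example: Convex Bodies} \label{sec:body}

Let $\mathcal K$ be a convex body containing $B_r$. A \emph{boundary query} at $x\ne0$ returns the point where the ray from the origin through $x$ leaves $\mathcal K$, with an outer normal there. For a polytope, this costs one matrix-vector product. It is a stronger oracle than membership.

\begin{corollary} \label{cor:body}
Suppose we are given $r$ and $\sigma\le R$ such that the uniform law on $\mathcal K$ has covariance at most $\sigma^2I$ and second moment at most $R^2$. It can be sampled to total variation error $\eps$, from a cold start, with $\tO(d+d\sqrt{\sigma R}/r)$ expected boundary queries. For isotropic $\mathcal K$, this is $\tO(d^{5/4})$.
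\end{corollary}

\begin{proof}
Let $\pi\propto\exp\{-2d(\|x\|_{\mathcal K}-1)_+\}$, where $\|\cdot\|_{\mathcal K}$ is the gauge of $\mathcal K$. The potential is convex, $2d/r$-Lipschitz and minimal on $B_r$. One boundary query gives a subgradient.

As in \eqref{eq:layer}, $\pi$ is a mixture of the uniform laws on $(1+y/2d)\mathcal K$, with mixing density at most $e^{-y/2}$, and $\pi(\mathcal K)\ge1/2$. In particular, $\E_\pi|x|^2\le CR^2$. By Chebyshev's inequality, each one-dimensional marginal of $\pi$ gives mass at least $3/8$ to an interval of length $4\sigma$. A log-concave density on the line is at most the reciprocal of its standard deviation \cite[Lemma 5.5]{lv}. Hence $\operatorname{Cov}(\pi)\preceq C\sigma^2I$.

Apply Theorem \ref{thm:cold}(b) with initial radius $\min\{r,\sigma\}$, $D=0$, and tolerance a small multiple of $\eps$. Repeat until the output lies in $\mathcal K$. For the last assertion, an isotropic body contains $B_1$ \cite{kls}.
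\end{proof}

\section{Example: Bayesian Logistic Regression} \label{sec:logit}

Consider logistic regression with an $n\times d$ design matrix $A$, labels $y_i=\pm1$, and a Laplace prior:
\[
U(\beta)=\sum_{i=1}^n\log\big(1+e^{-y_i(A\beta)_i}\big)+\gamma\|\beta\|_1+\text{const}.
\]
This potential is neither differentiable nor strongly convex. It is convex and $G$-Lipschitz, with $G=\sqrt n\|A\|+\gamma\sqrt d$.

Place the origin at any point estimate $\hat\beta$, and choose $\ell\ge3/G$. Theorem \ref{thm:cert} applies with $r=1/G$ and $D=1+\ell|\nabla U(\hat\beta)|$. A full-data gradient at $\hat\beta$ is also what is precomputed in \cite{tt} to form a control variate. By Lemma \ref{lem:cost}(b), a run of the version in Theorem \ref{thm:cert}(b) can be simulated with $\tO(d+G\ell)$ expected full-data subgradients. The certificate needs no Gaussian approximation and no assumption on the data. A poor $\hat\beta$ or a small $\ell$ can make the test fail, but cannot raise the probability of a false report above $\alpha$.

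\section{Discussion} \label{sec:disc}

For log-concave targets, the slow radial motion described in \cite{tt} has a bounded price. Because every switch pushes downhill, the departure from Hamiltonian dynamics is felt only through the log-density, and $\tO(d+D)$ switches per round control it. Apart from that requirement, the process converges in a ballistic time. This time can be bounded by a radius alone, and so a path that stays in a small ball is valid evidence of convergence.

Several questions remain open. Our transition is random and acts only along the gradient, so the results do not cover the deterministic $(r,\theta)$ swap itself. We have used exact subgradients, and have not treated subsampling. The constant $C_0$ has not been optimized, and would need to be reduced before the certificate is used in practice.

We also have no matching lower bound for $\tO(d^{5/4})$. The factor $d^{1/4}$ enters only through \eqref{eq:transport}, which we applied to every law of bounded density. A sharper transport estimate for the laws that the process visits from a central start would improve the exponent directly.

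\end{document}
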